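# A heavy-traffic limit in total variation for finite-pool queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\Delta_{(i)}/G/1$ queue, $n$ customers arrive at independent times and are served by a single server. At critical load the rescaled queue length converges weakly to a reflected Brownian motion with parabolic drift. We compare the *unscaled* queue length with the integer part of this diffusion, in total variation, jointly at $m$ equally spaced times of the critical window. If the service time has finite variance and the arrival density is differentiable at zero, the distance tends to zero for each fixed $m$. With a finite fourth moment and a second-order condition on the density, it is at most $Cmn^{-1/3}$ for all $m$ and $n$. If moreover the service time is not exponential, the distance has exact order $\min\{1,mn^{-1/3}\}$ and tends to one when $mn^{-1/3}\to\infty$.

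## 1 Introduction

Many service systems deal with a fixed list of customers and then close. They have no useful steady state, and their performance is usually assessed through time-dependent diffusion approximations. A weak limit theorem justifies such an approximation for continuous functionals of the rescaled path. It says little about events defined by the exact customer counts that are recorded at successive inspections.

We study these counts for the critical $\Delta_{(i)}/G/1$ queue with $n$ customers. Under a fourth-moment condition and mild smoothness of the arrival density, we prove that the queue can be coupled to *equal* the integer part of its diffusion approximation at $o(n^{1/3})$ equally spaced times, with probability tending to one. For non-exponential service times this range cannot be enlarged.

Diffusion approximations near a critical instant go back to Newell [18] and were developed by Keller [12] and by Mandelbaum and Massey [16]. Honnappa, Jain and Ward [9] introduced the $\Delta_{(i)}/G/1$ queue and found its fluid and diffusion limits. Bet, van der Hofstad and van Leeuwaarden identified the critical limit for exponential arrival times [4] and treated heavy-tailed services [3]. Bet [2] proved the critical limit for general arrival times, and this is the theorem we strengthen. Later work includes the pathwise error bounds of Chakraborty and Honnappa [7] and the transform analysis of Boxma, Kella and Mandjes [5].

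Total variation approximations on a time grid are known for Markov chains [13, 14] and for increments of Lévy processes [6]. Our setting differs in two ways. The queue length is not Markovian, and it is reflected at zero. Near zero the Brownian local approximation is in general wrong by a constant factor. Controlling this boundary layer is the main work in the upper bound, and the same layer gives the lower bound.

Section 2 describes the model and states the results. Section 3 proves the convergence and the upper bound. Section 4 computes the boundary layer and proves sharpness. Section 5 lists some remaining questions.

## 2 The model and the main result

Customer $i\le n$ arrives at time $T_i$, where the $T_i$ are positive and i.i.d. with density $f$ and distribution function $F$. The system starts empty, and service is in order of arrival. The $i$-th service lasts $S_i/n$, where the $S_i$ are i.i.d. copies of a positive variable $S$, independent of the arrivals. Let $Q^n(t)$ be the number of customers present at time $t$. We always assume

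**(A)** $\mathbb E[S^2]<\infty$, $\ f(0)=\sup f=1/\mathbb E[S]$, and the right derivative $f'(0)$ exists.

The quantitative results also need

**(B)** $\mathbb E[S^4]<\infty$ and $f(t)=f(0)+f'(0)t+O(t^2)$ as $t\downarrow0$.

Let $B$ be a standard Brownian motion, let $v=\mathbb E[S^2]/\mathbb E[S]^3$, and put
$$\hat X(t)=\sqrt v\,B(t)+\tfrac12f'(0)t^2,\qquad \hat Q(t)=\hat X(t)-\inf_{s\le t}\hat X(s).$$
Theorem 1 of [2] states that, under (A),
$$n^{-1/3}Q^n(\cdot\,n^{-1/3})\xrightarrow{\ \mathrm d\ }\hat Q\qquad\text{in }(\mathcal D,J_1).\tag{2.1}$$
(The arXiv version prints the drift with the opposite sign. Its Taylor expansion gives the sign used here.)

Fix $T>0$. For $0=t_0<t_1<\dots<t_m\le T$ define
$$d_n(t_1,\dots,t_m)=d_{\rm TV}\Big(\big(Q^n(t_jn^{-1/3})\big)_{j=1}^m,\ \big(\lfloor n^{1/3}\hat Q(t_j)\rfloor\big)_{j=1}^m\Big),$$
and write $d_{n,m}$ for this distance when $t_j=jT/m$. Positive constants $c,C$ depend only on $f$, $T$ and the law of $S$.

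**Theorem 1 (Heavy-traffic limit in total variation).**

(i) Under (A), $d_n(t_1,\dots,t_m)\to0$ for all fixed $t_1,\dots,t_m$.

(ii) Under (A) and (B), for all $n$, $m$ and $t_1,\dots,t_m$,
$$d_n(t_1,\dots,t_m)\le Cn^{-1/3}\bigg[\Big(\sum_{j=1}^m\frac1{t_j-t_{j-1}}\Big)^{1/2}+\sum_{j=1}^m\frac1{\sqrt{t_j}}\bigg].$$
In particular, $d_{n,m}\le Cmn^{-1/3}$.

**Theorem 2 (Sharpness).**

(i) Assume (A) and (B), and that $S$ is not exponential. Then $d_{n,m}\ge c\min\{1,mn^{-1/3}\}$ for all large $n$ and all $m$. If $m_nn^{-1/3}\to\infty$, then $d_{n,m_n}\to1$.

(ii) Assume (A), and that $\mathbb P(S>x)\ge x^{-\gamma}$ for some $\gamma<4$ and all large $x$. Then $d_{n,m_n}\to1$ for some $m_n=o(n^{1/3})$. Thus the exponent four in (B) cannot be lowered.

No density or non-lattice condition is imposed on $S$.

**Notation.** We write $\mu g$ or $\langle\mu,g\rangle$ for $\int g\,d\mu$. The Hellinger distance is given by $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It dominates $d_{\rm TV}$ and decreases under Markov kernels. Its square is jointly convex and is at most the relative entropy. By the Cauchy–Schwarz inequality,
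$$|\mu g-\nu g|\le2H(\mu,\nu)\sqrt{\nu g^2}+H^2(\mu,\nu)\qquad\text{for }|g|\le1.\tag{2.2}$$
Conversely,
$$|\mu g-\nu g|\le\delta\sqrt{\nu g^2}+\delta^2\ \text{ for all }|g|\le1\quad\Longrightarrow\quad H(\mu,\nu)\le2\delta.\tag{2.3}$$
Indeed, $g=d(\mu-\nu)/d(\mu+\nu)$ satisfies $\mu g-\nu g=(\mu+\nu)g^2\ge H^2$. We also use the standard bounds
$$H\big(\mathrm N(x,\omega),\mathrm N(x',\omega')\big)\le C\Big(\frac{|x-x'|}{\sqrt\omega}+\frac{|\omega-\omega'|}{\omega}\Big),\qquad d_{\rm TV}\big(\mathrm{Poi}(\Lambda)+j,\mathrm{Poi}(\Lambda)\big)\le\frac{|j|}{\sqrt\Lambda}.\tag{2.4}$$

**The microscopic time scale.** By changing the unit of time, assume $\mathbb E[S]=f(0)=1$. Then $v=1+\sigma^2$ with $\sigma^2=\operatorname{Var}S$. Multiply all times by $n$, so that services last $S_i$ and the horizon is $N=Tn^{2/3}$. Set
$$b(t)=f'(0)t/n,\qquad\lambda(t)=1+b(t).$$
For large $n$, on $[0,2N]$ we have $\frac12\le\lambda\le1$, $|b|\le CN^{-1/2}$ and $|b'|\le CN^{-3/2}$.

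Let $Q$, $W$ and $R$ be the queue length, workload and residual service time when arrivals are *Poisson* with rate $\lambda$. Let $A(s,t]$ count the arrivals in $(s,t]$. The process $Y(t)=n^{1/3}\hat Q(tn^{-2/3})$ is a reflected Brownian motion with drift $b$ and variance $v$.

Unless stated otherwise,
$$0\le s<t\le N,\qquad\ell=t-s,\qquad\tau=\inf\{q\ge s:W(q)=0\}.$$
Under $\mathbb P_{s,w}$, the process $W$ or $Y$ starts from $w$ at time $s$.

**The free process.** Let $V_i=S_1+\dots+S_i$ and $\mathcal N(x)=\max\{i\ge0:V_i\le x\}$, with $\mathcal N(x)=-1$ for $x<0$. Suppose that at time $s$ there are $k$ customers and the residual service time is $r$. We encode the empty state as $(k,r)=(1,0)$. If the server processes fictitious customers instead of idling, the queue length becomes
$$Q^\circ(t)=k-1+A(s,t]-\mathcal N(\ell-r).$$
The processes $Q$ and $Q^\circ$ agree until $\tau$, when both are in the empty state. So, for bounded $g$ on $\mathbb Z$,
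$$\mathbb Eg(Q(t))-\mathbb Eg(Q^\circ(t))=\mathbb E[\Gamma(\tau);\tau\le t],\qquad\Gamma(q):=\mathbb E_{q,0}\big[g(Q(t))-g(Q^\circ(t))\big].\tag{2.5}$$
Similarly, $Y^\circ$ denotes $Y$ without reflection.

**The threshold exponent.** Here is a heuristic for the order $mn^{-1/3}$. Between two observations the free process runs for time $N/m$, at a squared Hellinger cost of order $m/N$. Over $m$ steps this gives a distance of order $m/\sqrt N$. In addition, each observation falls in the boundary layer with probability of order $N^{-1/2}$, which again gives $m/\sqrt N$.

**Comparison with known results.** By Theorem 1(i), (A) alone gives a sequence $m_n\to\infty$ with $d_{n,m_n}\to0$. Under (B), every $m_n=o(n^{1/3})$ has this property. A maximal coupling then makes all $m_n$ recorded values agree with probability tending to one. When $m_n\to\infty$, the tightness in (2.1) shows that the rescaled paths are also uniformly close on $[0,T]$ in this coupling.

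The embedding of [7] assumes exponential moments and has an error of $O(n^{1/4}\sqrt{\log n})$ customers, over the whole time axis. On the critical scale this error is $n^{-1/12}\sqrt{\log n}$, and it does not control total variation. Since $\hat Q(T)$ has a bounded density, the case $m=1$ of Theorem 1(ii) gives a Berry–Esseen bound of order $n^{-1/3}$ for (2.1) at time $T$, with no logarithmic factor.

## 3 Proof of Theorem 1

### 3.1 Overview of the proof

We first replace the arrivals by a Poisson process and collect some estimates (Sections 3.2 and 3.3). We then treat the two parts of (2.5) differently. The free process is approximated in Hellinger distance, so its errors add in squares (Section 3.4). The effect of reflection is approximated in total variation, and it matters only in steps that come close to zero (Sections 3.5 and 3.6). Section 3.7 sums the errors. Condition (B) is assumed throughout Sections 3.4–3.6.

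### 3.2 Poisson approximation of the arrival process

**Lemma 1 (Poisson arrivals).** On $[0,2N]$, the Hellinger distance between the point process $\{nT_i\}$ and the Poisson process of rate $\lambda$ is $o(1)$. Under (B) it is $O(N^{-1/2})$.

*Proof.* The first process has stochastic intensity
$$\lambda^n(t)=\frac{\#\{i:nT_i\ge t\}\,f(t/n)}{n(1-F(t/n))},$$
with mean $f(t/n)$ and variance at most $Ct/n^2$. The relative entropy equals $\mathbb E\int(\lambda^n\log(\lambda^n/\lambda)-\lambda^n+\lambda)\,dt$, which is at most
$$\int_0^{2N}\frac{\mathbb E(\lambda^n-\lambda)^2}{\lambda}\,dt\le\frac{CN^2}{n^2}+2\int_0^{2N}\big(f(t/n)-\lambda(t)\big)^2dt.$$
The first term is $O(1/N)$. The second is $o(N^3/n^2)=o(1)$, and under (B) it is $O(N^5/n^4)=O(1/N)$. ∎

### 3.3 Estimates for the workload and the limit process

The splitting and time-reversal arguments in the next proof are standard in fluctuation theory; compare [23].

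**Lemma 2 (Workload estimates).** For $w,x,z\ge0$ and $0\le d\le\ell$,
$$\mathbb P_{s,w}(\tau>t)\le C(1+w)(1+\ell)^{-1/2},\tag{3.1}$$
$$\mathbb P_{s,w}(z\le W(t)\le z+x)\le C(1+x)(1+\ell)^{-1/2},\tag{3.2}$$
$$\mathbb P_{s,w}\big(W(t)\le x,\ W>0\text{ on }[t-d,t]\big)\le C(1+x)^2(1+d)^{-1/2}(1+\ell)^{-1/2},\tag{3.3}$$
$$\mathbb E_{s,w}\big[(1+t-\tau)^{-1/2};\tau\le t\big]\le C(1+\ell)^{-1/2}.\tag{3.4}$$

*Proof.* We may assume $\ell\ge4$. For (3.1), raise the arrival rate to one. The busy-period formula gives $\mathbb Ee^{-(\tau-s)/\ell}=e^{-w\theta}$, where $\theta>0$ solves $\theta-1+\mathbb Ee^{-\theta S}=1/\ell$. Hence $\theta\le C\ell^{-1/2}$. Apply Markov's inequality to $1-e^{-(\tau-s)/\ell}$.

Let $X(q,t]$ be the work arriving in $(q,t]$ minus $t-q$. Then $M(s,t)=\sup_{s\le q\le t}X(q,t]$ is the workload at $t$ after an empty start at $s$. We claim that
$$\mathbb P(M(s,t)\le1)\le C\ell^{-1/2}.\tag{3.5}$$
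Lower the rate to the constant $\lambda(N)$, and start this homogeneous queue empty at time zero. Then $\mathbb P(W(q)\le1)$ decreases in $q$ and is at most $e\,\mathbb P(W(q+1)=0)$. So $\ell\,\mathbb P(W(\ell)\le1)$ is at most $e$ times the mean idle time up to $\ell+1$. This mean is $\mathbb E\sup_{q\le\ell+1}(-X(0,q])\le C\sqrt\ell$, by Doob's inequality and $|b|\le CN^{-1/2}$. This proves (3.5).

For (3.2) it suffices to take $x=1$. With $t'=t-\ell/2$,
$$W(t)=\max\{W(t')+X(t',t],\,M(t',t)\}\ge M(s,t).$$
The Kolmogorov–Rogozin inequality [19, Ch. III] concerns a sum of $j$ independent variables, none of which gives mass above $1-c$ to a unit interval. It says that the sum gives mass at most $C/\sqrt j$ to each unit interval. Each unit increment of $X$ equals $-1$ with probability at least $c$, and is positive with probability at least $c$. So the first entry of the maximum lies in $[z,z+1]$ with probability at most $C\ell^{-1/2}$.

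It remains to consider the event $\{M(t',t)\ge z,\ M(s,t)\le z+1\}$. Read the net input backwards from $t$. On this event it reaches $z$ within time $\ell/2$, and then rises by at most one during a further time $\ell/2$. The strong Markov property of the reversed input and (3.5) complete the proof of (3.2).

On the event in (3.3), with $t'=t-d/2$, we have $M(t',t)\le x$ and $W(t')+X(t',t]\in[0,x]$. Condition on the input after $t'$ and apply (3.2) to $W(t')$. Then apply (3.2) to $M(t',t)$.

Finally, $q<\tau\le q+1$ forces $W(q)\le1$. By (3.3) this event has probability at most $C/(1+q-s)$. Summing over the unit intervals in the second half of $[s,t]$ bounds their contribution to (3.4) by $C\ell^{-1/2}$. On the first half, the integrand itself is at most $C\ell^{-1/2}$. ∎

The mean number of services that begin in a unit interval is bounded, and each service time is independent of its starting time. So, if $\mathbb E[S^3]<\infty$ and the queue starts empty,
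$$\mathbb E[R(s)^2]\le C\sum_{i\ge0}\mathbb E[S^2;S>i]\le C.\tag{3.6}$$
The same argument bounds the second moment of the overshoot $V_{\mathcal N(x)+1}-x$, uniformly in $x\ge0$.

Let $p_s(t,\cdot)$ be the density of $Y(t)$ under $\mathbb P_{s,0}$, and let $\bar p_s(t,x)=\mathbb P_{s,0}(Y(t)>x)$. For $|g|\le1$ put
$$U(s,y)=\mathbb E_{s,y}\,g(\lfloor Y(t)\rfloor)-\mathbb E_{s,y}\,g(\lfloor Y^\circ(t)\rfloor).$$

**Lemma 3 (Brownian estimates).** The functions $p_s$ and $\bar p_s$ solve $\partial_t=\frac v2\partial_x^2-b\,\partial_x$, and $U$ solves $\partial_s+\frac v2\partial_y^2+b\,\partial_y=0$. For $0\le j\le4$ and $x,y\ge0$,
$$|\partial_x^j\bar p_s(t,x)|\le C\ell^{-j/2}e^{-x/\sqrt\ell},\qquad|\partial_y^jU(s,y)|\le C\ell^{-j/2}e^{-y/\sqrt\ell}.\tag{3.7}$$
Moreover $p_s(t,0)\ge c\ell^{-1/2}$. The laws of $Y(t)$ under $\mathbb P_{s,y}$ and $\mathbb P_{s,y'}$ are within Hellinger distance $C|y-y'|/\sqrt\ell$.

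*Proof.* By time reversal, $\bar p_s(t,x)$ is the probability that a Brownian motion from $x$, with variance $v$ and drift $-b(t-\cdot)$, hits zero within time $\ell$. So it solves the first equation with boundary value one. Both terms of $U$ solve the backward equation, the first with a Neumann condition. By coupling, $|U|$ is at most twice the probability that $Y$ hits zero by time $t$. Gaussian tail bounds now give (3.7) for $j=0$.

Rescale time by $\ell$ and space by $\sqrt\ell$. The drift becomes an affine function with bounded coefficients. We use the local Schauder estimates [15, Ch. IV, §10]: the derivatives of a solution on a cylinder are bounded by a constant times its supremum on a cylinder of twice the size. This also holds up to a flat boundary with zero Dirichlet or Neumann data. Away from zero, apply this to $\bar p_s$ and $U$. Near zero, apply it to $\bar p_s-1$ and to the two terms of $U$ separately. This proves (3.7).

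Since $b\le0$, the process $Y$ is dominated by the driftless reflected motion. This gives the lower bound on $p_s(t,0)$.

For the last claim, let $y<y'$ and drive both motions by the same noise. Give the upper one the extra drift $-(y'-y)/\ell$ until they meet, which happens by time $t$. By Girsanov's theorem the entropy cost is at most $(y'-y)^2/(2v\ell)$. ∎

### 3.4 A local limit theorem for the free process

We use Lindeberg's replacement method, with the arrivals supplying the smoothing. A Gaussian component is used for the same purpose in [17].

**Lemma 4 (Approximation of the free process).** Start $Q^\circ$ from $(k,r)$ and $Y^\circ$ from $y=k-1+r$ at time $s$. Then
$$H\big(Q^\circ(t),\lfloor Y^\circ(t)\rfloor\big)\le C(\ell^{-1/2}+r/\ell).$$

*Proof.* We may assume $\ell\ge1$ and $r\le\ell/2$. Put $\ell'=\ell-r$ and $\Lambda=\int_s^t\lambda=\ell+O(\sqrt\ell)$. Let $Z$ be an independent standard normal variable.

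By Stirling's formula, the masses of $\mathrm{Poi}(\Lambda)$ and $\lfloor\Lambda+\sqrt\Lambda Z\rfloor$ at $\Lambda+z\sqrt\Lambda$ have ratio $1+O((1+|z|^3)/\sqrt\Lambda)$ for $|z|\le\Lambda^{1/6}$. The remaining mass is $O(1/\Lambda)$. Together with (2.4), this lets us replace $A(s,t]$ by $\lfloor\Lambda+\sqrt\ell Z\rfloor$ at Hellinger cost $C\ell^{-1/2}$.

Now $Y^\circ(t)$ has law $\mathrm N(y+\Lambda-\ell,v\ell)$, and $v\ell=\ell+\sigma^2\ell'+\sigma^2r$. By (2.4) it remains to prove
$$H\big(\sqrt\ell Z+\ell'-\mathcal N(\ell'),\ \mathrm N(0,\ell+\sigma^2\ell')\big)\le C\ell^{-1/2}.\tag{3.8}$$

For measurable $g:\mathbb R\to[-1,1]$ define
$$\omega(q)=\max\{\ell+\sigma^2(\ell'-q),\ \ell/2\},\qquad\varphi_g(q,x)=\mathbb Eg\big(x+\sqrt{\omega(q)}\,Z\big).$$
Differentiating the Gaussian kernel and using Cauchy–Schwarz gives $|\partial_x^j\varphi_g|\le C\ell^{-j/2}\sqrt{\varphi_{g^2}}$ for $j\le4$. For $q\le\ell'$, the heat equation gives
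$$\varphi_g(q+S,\cdot)=\varphi_g(q,\cdot)-\tfrac12\sigma^2S\,\partial_x^2\varphi_g(q,\cdot)+O(S^2/\ell^2).$$
This also holds when the truncation in $\omega$ is active, because then $S\ge c\ell$. On expanding in $x$, the terms of first and second order cancel in expectation. So, with a constant $c_3$ depending on the law of $S$,
$$\mathbb E\varphi_g(q+S,x+S-1)=\varphi_g(q,x)+c_3\,\partial_x^3\varphi_g(q,x)+O(\ell^{-2}).$$

Let $\nu=\mathcal N(\ell')+1$. For $0\le i\le\infty$ define probability laws $\mathsf H_i$ by
$$\mathsf H_ig=\mathbb E\varphi_g\big(V_{i\wedge\nu},\,V_{i\wedge\nu}-(i\wedge\nu)\big).$$
The expansion shows that
$$|\mathsf H_{i+1}g-\mathsf H_ig|\le C\ell^{-3/2}\sqrt{\mathbb P(\nu>i)\,\mathsf H_ig^2}+C\ell^{-2}\,\mathbb P(\nu>i).$$
Since $\mathbb P(\nu>i)\le e^\ell(\mathbb Ee^{-S})^i$, we have $\sum_i\sqrt{\mathbb P(\nu>i)}\le C\ell$. Therefore
$$\sup_i|\mathsf H_ig-\mathsf H_0g|\le C\ell^{-1/2}\big(\sup_i\mathsf H_ig^2\big)^{1/2}+C/\ell.$$
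Applied to $g^2$, this gives $\sup_i\mathsf H_ig^2\le2\mathsf H_0g^2+C/\ell$. Substituting back and using (2.3), we get $H(\mathsf H_\infty,\mathsf H_0)\le C\ell^{-1/2}$.

The law $\mathsf H_0$ is the normal law in (3.8). With $\Delta=V_\nu-\ell'$, the law $\mathsf H_\infty$ is a mixture of normal laws with mean $\ell'-\mathcal N(\ell')+\Delta-1$ and variance within $\sigma^2\Delta$ of $\ell$. By convexity, (2.4) and the overshoot bound, its squared distance from the first law in (3.8) is at most $C\,\mathbb E(1+\Delta)^2/\ell\le C/\ell$. ∎

### 3.5 The queue started empty

Fix $t$ and $|g|\le1$. Let $u(s,w)$ be the mean of $g(Q(t))$ when at time $s$ there is one customer, with residual service time $w$. For $w=0$ the system is empty.

**Lemma 5 (Dependence on the initial work).** With $z=(1+w)/\sqrt{1+\ell}$,
$$|u(s,w)-u(s,0)|\le C\min\{z,z^2\}.$$
The bound $Cz$ holds for every initial state with workload $w$.

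*Proof.* Give the system and an initially empty one the same future customers. They coincide from time $\tau$ on, so (3.1) gives the bound $Cz$.

Next we show that, for all $w,x\ge0$,
$$|u(s,w+x)-u(s,w)|\le C(1+x)(1+\ell)^{-1/2}.\tag{3.9}$$
Let $u^\circ$ be the analogue of $u$ for $Q^\circ$. It satisfies (3.9), by the Poisson bound in (2.4) and because $\mathbb E[\mathcal N(y)-\mathcal N(y-x)]\le C(1+x)$. Put $\Phi=u-u^\circ$. The workload started from $w+x$ equals $x$ when the one started from $w$ first hits zero. Hence (2.5) gives
$$\Phi(s,w+x)-\Phi(s,w)=\mathbb E_{s,w}\big[\Phi(\tau,x)-\Phi(\tau,0);\tau\le t\big].$$
By the two bounds already proved, the integrand is at most $C(1+x)(1+t-\tau)^{-1/2}$ in absolute value. Now (3.4) gives (3.9).

Return to the first coupling, with $\ell\ge1$, and condition at time $q=s+\ell/2$. Only the event $\{\tau>q\}$ contributes, and its probability is at most $Cz$. If the larger workload satisfies $W(q)\le\ell/2$, then everyone present at $q$ has left by time $t$. The two conditional means are then values of $u(q,\cdot)$ at points at most $w$ apart, so they differ by at most $Cz$. Finally, $W(\cdot\wedge\tau)$ is a supermartingale, so $\mathbb P(\tau>q,\,W(q)>\ell/2)\le2w/\ell\le Cz^2$. ∎

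We now construct the boundary correction. Let $G$ be the law of $S$, and let bars denote tails. Put
$$\kappa=v/2,\qquad G_1(dx)=\bar G(x)\,dx,\qquad\eta=\kappa\sum_{j\ge0}G_1^{*j}-\mathrm{Leb}_{[0,\infty)}.$$
Thus $\eta$ is $\kappa\delta_0$ plus a density, which we write as $\eta(x)$. The following is a form of Stone's decomposition of the renewal measure [22].

**Lemma 6 (The boundary correction).** We have $\int(1+x)\,|\eta|(dx)<\infty$.

*Proof.* Let $G_2(dx)=\bar G_1(x)\,dx/\kappa$. By (B), this probability law has a finite second moment. Write hats for Laplace transforms. Since $1-\hat G_1(z)=\kappa z\hat G_2(z)$,
$$\hat\eta=\frac{\kappa(1-\hat G_2)+(1-\hat G_2)/z}{1-\hat G_1+\hat G_2}.$$
Numerator and denominator are transforms of elements of the convolution algebra $\mathbb C\delta_0\oplus L^1(\mathbb R_+,(1+x)dx)$. By Wiener's lemma [8], an element of this algebra is invertible if its transform vanishes nowhere on $\{\operatorname{Re}z\ge0\}\cup\{\infty\}$. The denominator equals one at $0$ and at $\infty$. Elsewhere it equals $(1+\kappa z)(1-\hat G_1)/(\kappa z)$, which is nonzero because $G_1$ has a density. ∎

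**Proposition 7 (Approximation from the empty state).** Under $\mathbb P_{s,0}$,
$$d_{\rm TV}\big(Q(t),\lfloor Y(t)\rfloor\big)\le C(1+\ell)^{-1/2}.$$

*Proof.* Shift time so that $s=0$ and $t=\ell$, and assume $\ell\ge4$. Note that $|b|\le C\ell^{-1/2}$. It suffices to consider $|g|\le1$ with $g(0)=0$.

*Step 1: an approximate law for the workload.* Write $p=p_0(q,\cdot)$, with primes on $p$ denoting $x$-derivatives. Put $a(q)=p_0(q,0)$ and $c_*=\eta([0,\infty))$. By Lemma 3, $a\le Cq^{-1/2}$ and $|a'|\le Cq^{-3/2}$. For $1\le q\le\ell$ define the signed measure
$$\mu_q=(1-c_*a(q))\,p(x)\,dx+a(q)\,\eta,$$
which has total mass one. The workload has generator
$$L_q\varphi(x)=-\varphi'(x)+\lambda(q)\,\mathbb E[\varphi(x+S)-\varphi(x)].$$
Its domain consists of the bounded functions with a bounded, uniformly continuous derivative that vanishes at zero. Define the defect $e_q$ by
$$\langle e_q,\varphi\rangle=\langle\partial_q\mu_q,\varphi\rangle-\langle\mu_q,L_q\varphi\rangle.$$
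It vanishes on constants, so we compute it for $\varphi(0)=0$.

We have $\mathbb E[\varphi(x+S)-\varphi(x)]=\int\varphi'(x+y)\,G_1(dy)$ and $\eta*G_1-\eta=-\kappa\delta_0+\bar G_1(x)\,dx$. Integration by parts gives
$$\langle\eta,L_q\varphi\rangle=\int\varphi\bar G\,dx+b\,\langle\eta*G-\eta,\varphi\rangle,$$
$$\int p\,L_q\varphi\,dx=\int\varphi(x)\Big(p'(x)+\lambda\,\mathbb E[p(x-S);S\le x]-\lambda p(x)\Big)dx.$$
Let $\mathcal R(x,S)=p(x-S)-p(x)+Sp'(x)-\frac12S^2p''(x)$. Using $\partial_qp=\frac v2p''-bp'$, we obtain
$$\int(\varphi\,\partial_qp-p\,L_q\varphi)\,dx=\int\varphi\,(a\bar G+\rho)\,dx,$$
where
$$\rho(x)=-\tfrac{bv}2p''(x)+ba\bar G(x)+\lambda\,\mathbb E\big[p(x)-a-Sp'(x)+\tfrac12S^2p''(x);S>x\big]-\lambda\,\mathbb E[\mathcal R(x,S);S\le x].$$
The leading term $a\bar G$ cancels against the contribution of $a\eta$. So $e_q$ is a signed measure of mass zero, equal on $(0,\infty)$ to $e_q^1+e_q^2$, where
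$$e_q^1=\big((1-c_*a)\rho-c_*a^2\bar G-c_*a'p\big)\,dx,\qquad e_q^2=a'\eta-ab\,(\eta*G-\eta).$$
We claim that
$$\int(1+x)^{3/2}\,|e_q^1|(dx)\le Cq^{-3/4},\qquad\int(1+x)\,|e_q^2|(dx)\le C\big(q^{-3/2}+(q\ell)^{-1/2}\big).\tag{3.10}$$
The second bound follows from Lemma 6. For the first, we integrate each term against $(1+x)^{3/2}$ and use (3.7).

- The terms $bp''$, $ba\bar G$, $a^2\bar G$ and $a'p$ each give $O(q^{-3/4})$.
- For $x<S$ we have $|p(x)-a-Sp'(x)|\le CS/q$, which gives $C\,\mathbb E(1+S)^{7/2}/q$. Since $(1+x)^{3/2}|p''|\le Cq^{-3/4}$, the term $S^2p''$ gives $C\,\mathbb E[S^3]q^{-3/4}$.
- If $S\le\sqrt q$, use $|\mathcal R|\le\frac12S^2\int_{x-S}^x|p'''|$. The integral over $x\ge S$ is then at most $CS^3q^{-3/4}$.
- If $S>\sqrt q$, bound the four terms of $\mathcal R$ separately. This gives $C(S^{3/2}+q^{3/4}+Sq^{1/4}+S^2q^{-1/4})\le CS^3q^{-3/4}$.

This proves (3.10).

Let $\Pi_{r,q}$ be the transition kernel of $W$. The operator $L_q$ is a bounded perturbation, smooth in $q$, of the generator of the semigroup $\varphi\mapsto\varphi((\cdot-q)^+)$. So for $\varphi$ in the domain, $\Pi_{r,q}\varphi$ stays in the domain and solves the backward equation [20]. Differentiating $\langle\mu_r,\Pi_{r,q}\varphi\rangle$ in $r$ gives the identity of measures
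$$\mu_q=\mu_1\Pi_{1,q}+\int_1^qe_r\Pi_{r,q}\,dr.\tag{3.11}$$

*Step 2: from workload to queue length.* We use a transient form of the distributional Little's law; compare [1]. Start at time $r$ with one customer of size $w$, regarded as arriving at $r$. On $\{Q(\ell)>0\}$, let $\ell-\xi$ be the arrival time of the customer in service at time $\ell$. This is the first time $q\ge r$ with $W(q)>\ell-q$, so it is a stopping time. Moreover $Q(\ell)=1+A(\ell-\xi,\ell]$, and
$$\mathbb P(Q(\ell)>0,\ \xi\ge x)=\psi_{r,w}(x):=\mathbf 1_{\{x\le\ell-r\}}\,\Pi_{r,\ell-x}\big(w,(x,\infty)\big).$$
Put $\Lambda(x)=\int_{\ell-x}^\ell\lambda$ and $\tilde g(x)=\mathbb Eg(1+\mathrm{Poi}(\Lambda(x)))$. By the strong Markov property, $u(r,w)=J(\psi_{r,w})$, where
$$J(\psi)=\tilde g(0)\psi(0)+\int_0^\ell\tilde g'(x)\psi(x)\,dx.$$
Let $\psi_*(x)=\mathbf 1_{\{x\le\ell-1\}}\,\mu_{\ell-x}((x,\infty))$. By (3.11) and Fubini's theorem,
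$$J(\psi_*)=\langle\mu_1,u(1,\cdot)\rangle+\int_1^\ell\langle e_r,\,u(r,\cdot)-u(r,0)\rangle\,dr.\tag{3.12}$$
By Lemmas 5 and 6, both $\langle\mu_1,u(1,\cdot)\rangle$ and $u(0,0)$ are within $C\ell^{-1/2}$ of $u(1,0)$. In the integral we bound $\min\{z,z^2\}$ by $z^{3/2}$ against $e_r^1$, and by $z$ against $e_r^2$. By (3.10), the integral is at most
$$C\int_1^\ell\bigg(\frac{r^{-3/4}}{(1+\ell-r)^{3/4}}+\frac{r^{-3/2}+(r\ell)^{-1/2}}{(1+\ell-r)^{1/2}}\bigg)dr\le C\ell^{-1/2}$$
in absolute value. Hence $u(0,0)=J(\psi_*)+O(\ell^{-1/2})$.

*Step 3: evaluation of $J(\psi_*)$.* On $(0,\ell-1)$, with all time arguments equal to $\ell-x$,
$$-\psi_*'(x)=(1-c_*a)(p_0+\partial_q\bar p_0)-c_*a'\bar p_0+a\,\eta(x)+a'\,\eta((x,\infty)).$$
By Lemmas 3 and 6, both $\psi_*(\ell-1)$ and $\int_{\ell/2}^{\ell-1}|\psi_*'|$ are $O(1/\ell)$. For $x\le\ell/2$ we have $|p_0(\ell-x,x)-p_0(\ell,x)|\le Cx\ell^{-3/2}e^{-x/\sqrt\ell}$ and $|a(\ell-x)-a(\ell)|\le Cx\ell^{-3/2}$. Integration by parts therefore gives
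$$J(\psi_*)=\int_0^{\ell/2}\tilde g(x)\Big[p_0(\ell,x)+a(\ell)\eta(x)+O\big(\ell^{-1}e^{-x/(2\sqrt\ell)}\big)\Big]dx+O(1/\ell).\tag{3.13}$$
The last two terms in the bracket contribute $O(\ell^{-1/2})$.

In the first term substitute $y=\Lambda(x)$, for which $1\le dx/dy\le1+C\ell^{-1/2}$. By (3.7), the resulting density differs from $p_0(\ell,y)$ by $O(\ell^{-1/2})$ in $L^1(\mathbb R_+)$. So, with $\zeta_k$ a sum of $k$ independent unit exponential variables,
$$J(\psi_*)=\sum_{k\ge1}g(k)\,\mathbb E\,p_0(\ell,\zeta_k)+O(\ell^{-1/2}).$$
Taylor's formula gives
$$|\mathbb E\,p_0(\ell,\zeta_k)-p_0(\ell,k)|\le C\ell^{-3/2}\big(ke^{-k/(2\sqrt\ell)}+k^2\,\mathbb P(\zeta_k<k/2)\big),$$
and these bounds sum to $O(\ell^{-1/2})$. Replacing each $p_0(\ell,k)$ by $\int_k^{k+1}p_0(\ell,x)\,dx$ costs at most $\int|\partial_xp_0(\ell,x)|\,dx\le C\ell^{-1/2}$ in total. Thus $J(\psi_*)=\mathbb Eg(\lfloor Y(\ell)\rfloor)+O(\ell^{-1/2})$. ∎

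### 3.6 The error in one observation step

Let the queue start empty at time zero, and let $\mathcal G_s$ be generated by $(Q(q),R(q))_{q\le s}$. Let $\mathsf P$ be the conditional law of $Q(t)$ given $\mathcal G_s$, and let $\mathsf G_y$ be the law of $\lfloor Y(t)\rfloor$ under $\mathbb P_{s,y}$. Their analogues for the free processes started at time $s$ are $\mathsf P^\circ$ and $\mathsf G_y^\circ$.

**Lemma 8 (One step).** Let $\ell\ge2$ and $\alpha=C(1+R(s))/\sqrt\ell$. There is a $\mathcal G_s$-measurable $\beta\ge0$ such that
$$|\mathsf Pg-\mathsf G_{y'}g|\le\alpha\sqrt{\mathsf Pg^2}+\alpha^2+\beta$$
for all $|g|\le1$ and all $y'\in[Q(s),Q(s)+1)$. It satisfies $\mathbb E\beta\le Cs^{-1/2}$ if $s>0$, and $\beta\le C\ell^{-1/2}$ if $s=0$.

*Proof.* Put $y=(Q(s)-1)^++R(s)=\mathbb E[W(s)\mid\mathcal G_s]$ and $\beta_0=C\,\mathbb E[\Theta\mid\mathcal G_s]$, where
$$\Theta=\frac{\mathbf 1_{\{\tau\le t\}}}{\sqrt{1+t-\tau}}+e^{-W(t-1)}\mathbf 1_{\{\tau>t-1\}}+\int_s^{t-1}\frac{e^{-W(q)/\sqrt{t-q}}}{(t-q)^{3/2}}\,\mathbf 1_{\{\tau>q\}}\,dq+\frac{e^{-W(s)/(4\sqrt\ell)}}{\sqrt\ell}.$$

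*The mean of $\Theta$.* If $s=0$, then $\tau=0$ and $\Theta\le2\ell^{-1/2}$. If $s>0$, then (3.2) and (3.3) give, for $x\ge1$ and $s\le q\le t$,
$$\mathbb E\,e^{-W(s)/x}\le\frac{Cx}{\sqrt s},\qquad\mathbb E\big[e^{-W(q)/x};\tau>q\big]\le\frac{Cx^2}{\sqrt{s(1+q-s)}}.$$
In particular, $\mathbb P(\tau=s)\le C/\sqrt s$ and $\mathbb P(q<\tau\le q+1)\le C/\sqrt{s(1+q-s)}$. Since $\int_s^t((t-q)(q-s))^{-1/2}dq=\pi$, each term of $\Theta$ has mean at most $C/\sqrt s$.

*The effect of reflection.* Proposition 7 and Lemma 4 give $|\Gamma(q)-U(q,0)|\le C(1+t-q)^{-1/2}$. Let $\tau'=\tau\wedge(t-1)$. It follows from this and (3.7) that
$$\big|\Gamma(\tau)\mathbf 1_{\{\tau\le t\}}-U(\tau',W(\tau'))\big|$$
is at most $C$ times the first two terms of $\Theta$. For $x>0$, Taylor's formula and Lemma 3 give
$$|(\partial_q+L_q)U(q,x)|\le C|b|\,|\partial_x^2U(q,x)|+C\sup_{x'\ge x}|\partial_x^3U(q,x')|\le C(t-q)^{-3/2}e^{-x/\sqrt{t-q}}.$$
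By (2.5) and Dynkin's formula on $[s,\tau']$, the quantity $(\mathsf P-\mathsf P^\circ)g$ is within $C\,\mathbb E[\Theta\mid\mathcal G_s]$ of $\mathbb E[U(s,W(s))\mid\mathcal G_s]$.

Given $\mathcal G_s$, the difference $W(s)-y$ is a sum of at most $y$ independent centred service times. Its second and fourth moments are at most $Cy$ and $Cy^2$. Hence $\mathbb E[(W(s)-y)^2;W(s)<y/2\mid\mathcal G_s]\le C$. Taylor's formula now gives
$$\big|\mathbb E[U(s,W(s))\mid\mathcal G_s]-U(s,y)\big|\le\frac C\ell\big(ye^{-y/(2\sqrt\ell)}+1\big)\le\frac C{\sqrt\ell}\,e^{-y/(4\sqrt\ell)}+\frac C\ell.$$
By Jensen's inequality, $\ell^{-1/2}e^{-y/(4\sqrt\ell)}\le\mathbb E[\Theta\mid\mathcal G_s]$. Since $U(s,y)=(\mathsf G_y-\mathsf G_y^\circ)g$, we conclude that
$$|(\mathsf P-\mathsf P^\circ)g-(\mathsf G_y-\mathsf G_y^\circ)g|\le C\,\mathbb E[\Theta\mid\mathcal G_s]+C/\ell.$$

*The free part.* Applying (3.7) to $g^2$ gives $\mathsf G_y^\circ g^2\le\mathsf G_yg^2+Ce^{-y/\sqrt\ell}$. Lemma 4 and (2.2) then yield
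$$|\mathsf P^\circ g-\mathsf G_y^\circ g|\le C\ell^{-1/2}\Big(\sqrt{\mathsf G_yg^2}+e^{-y/(2\sqrt\ell)}\Big)+C(1+R(s))^2/\ell.$$

Adding the last two displays, with $\alpha_0=C(1+R(s))/\sqrt\ell$, we get
$$|\mathsf Pg-\mathsf G_yg|\le\alpha_0\sqrt{\mathsf G_yg^2}+\alpha_0^2+\beta_0.$$
Applied to $g^2$, this gives $\mathsf G_yg^2\le2\mathsf Pg^2+3\alpha_0^2+2\beta_0$. Finally $|y-y'|\le2+R(s)$, so Lemma 3 and (2.2) give $|\mathsf G_yg-\mathsf G_{y'}g|\le\alpha_0\sqrt{\mathsf G_yg^2}+\alpha_0^2$. These three inequalities prove the lemma with $\alpha=3\alpha_0$ and $\beta=3\beta_0$. ∎

### 3.7 Proof of Theorem 1

Put $s_j=n^{2/3}t_j$, $Q_j=Q(s_j)$ and $K_j=\lfloor Y(s_j)\rfloor$. Write $\mathbf Q$ and $\mathbf K$ for the corresponding vectors. By Lemma 1 it suffices to bound $d_{\rm TV}(\mathbf Q,\mathbf K)$.

*Part (ii).* The argument is in the spirit of the Hellinger-process bounds of [11]. We may assume that $n$ is large and that $s_j-s_{j-1}\ge2$ for all $j$, since otherwise the claim is trivial. For $\Psi:\mathbb Z_+^m\to[0,1]$ let
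$$\Psi_j(k_1,\dots,k_j)=\mathbb E[\Psi(\mathbf K)\mid K_1=k_1,\dots,K_j=k_j],\qquad M_j=\Psi_j(Q_1,\dots,Q_j).$$
Then $M_0=\mathbb E\Psi(\mathbf K)$ and $M_m=\Psi(\mathbf Q)$. Put $\delta_j=\mathbb E[M_j-M_{j-1}\mid\mathcal G_{s_{j-1}}]$ and $D=\sum_j\mathbb E|\delta_j|$. Thus $|\mathbb E\Psi(\mathbf Q)-\mathbb E\Psi(\mathbf K)|\le D$.

By the Markov property of $Y$, the function $g(k)=\Psi_j(Q_1,\dots,Q_{j-1},k)-M_{j-1}$ has mean zero under a mixture of the laws $\mathsf G_{y'}$ with $y'\in[Q_{j-1},Q_{j-1}+1)$. Lemma 8 on $[s_{j-1},s_j]$ therefore gives
$$|\delta_j|\le\alpha_j\,\mathbb E\big[(M_j-M_{j-1})^2\mid\mathcal G_{s_{j-1}}\big]^{1/2}+\alpha_j^2+\beta_j.$$
Since $0\le M_j\le1$,
$$\sum_j\mathbb E(M_j-M_{j-1})^2=\mathbb EM_m^2-M_0^2-2\sum_j\mathbb E[M_{j-1}\delta_j]\le1+2D.$$
Let $\bar\alpha^2=\sum_j\mathbb E\alpha_j^2$ and $\bar\beta=\sum_j\mathbb E\beta_j$. By Cauchy–Schwarz, $D\le\bar\alpha(1+D)+\bar\alpha^2+\bar\beta$. If $\bar\alpha\le\frac12$, this gives
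$$d_{\rm TV}(\mathbf Q,\mathbf K)\le3\bar\alpha+2\bar\beta,$$
and otherwise this bound is trivial. By (3.6) and Lemma 8, $\bar\alpha^2\le C\sum_j(s_j-s_{j-1})^{-1}$ and $\bar\beta\le C\sum_js_j^{-1/2}$. This proves (ii).

*Part (i).* We combine (2.1) with approximate shift invariance, a known route to local limit theorems [21]. By the Cameron–Martin theorem and Lévy's identity, the law of $\hat Q$ on a bounded interval is equivalent to that of $\sqrt v\,|B|$. So $\hat{\mathbf Q}=(\hat Q(t_j))_j$ has a density, and its coordinates are almost surely positive.

Fix $j$, and take $\delta>0$ so small that $I=[s_j-\delta N,s_j+\delta N]$ lies in $[0,2N]$ and contains no other $s_i$. Let $d\le\varepsilon n^{1/3}$ be a positive integer. Add $d$ independent arrivals, with density proportional to $\lambda$, to the left half of $I$. Delete $d$ randomly chosen arrivals from the right half, and count it as a failure if there are fewer than $d$. By (2.4), the law of the arrivals changes by at most $C\varepsilon/\sqrt\delta$ in total variation, failure included.

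Keep the sequence of service times unchanged. If $Q>0$ throughout $I$, the departures are unaffected. Then $Q_j$ increases by $d$ and the other coordinates stay the same. By (2.1), $\limsup_n\mathbb P(\min_IQ=0)$ tends to zero as $\delta\downarrow0$. Treating the coordinates one at a time, we obtain, for integer vectors $\mathbf d$,
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \max_{\|\mathbf d\|_\infty\le\varepsilon n^{1/3}}d_{\rm TV}(\mathbf Q+\mathbf d,\mathbf Q)=0.\tag{3.14}$$

Let $\mathbf U$ be uniform on $[0,1)^m$ and $\mathbf V$ uniform on $\{0,\dots,\lceil\varepsilon n^{1/3}\rceil-1\}^m$, independent of each other and of everything else. By (2.1), the density of $n^{-1/3}(\mathbf Q+\mathbf V+\mathbf U)$ converges pointwise to that of $\hat{\mathbf Q}+\varepsilon\mathbf U$. By Scheffé's lemma it converges in $L^1$. Now let $\varepsilon\downarrow0$, using (3.14) and the continuity of translations in $L^1$. We get $n^{-1/3}(\mathbf Q+\mathbf U)\to\hat{\mathbf Q}$ in total variation. Applying $x\mapsto\lfloor n^{1/3}x\rfloor$ proves (i). ∎

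## 4 The boundary layer and the proof of Theorem 2

We now use the construction of Section 3.5 to compute the probability of a short queue. In this section, constants may also depend on the fixed levels $k$ and $K$.

**Lemma 9 (Short queues).** Fix $K\ge1$. Then
$$\mathbb E_{s,0}[1+W(t);Q(t)\le K]\le C(1+\ell)^{-1/2}.\tag{4.1}$$
If the queue starts at time $s$ in any state with workload $w$, then for $k\le K$,
$$\mathbb P(Q(t)=k)\le\frac C{\sqrt{1+\ell}},\qquad\big|\mathbb P(Q(t)=k)-\mathbb P_{s,0}(Q(t)=k)\big|\le\frac{C(1+w)}{1+\ell}.\tag{4.2}$$

*Proof.* Let $t-\xi$ be the $K$-th last arrival time in $(s,t]$, with $\xi=\ell$ if there is none. If $Q(t)\le K$, the work present just before $t-\xi$ is at most $\xi$. Also, $W(t)$ is then at most the sum of the service times of the last $K$ or fewer arrivals. Given $\xi$, these service times are independent of the earlier input, which has its unconditioned law. By (3.2), the left side of (4.1) is at most
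$$C\,\mathbb E\frac{1+\xi}{\sqrt{1+\ell-\xi}}\le\frac{C\,\mathbb E(1+\xi)^{3/2}}{\sqrt{1+\ell}}\le\frac C{\sqrt{1+\ell}}.$$

Initial customers can only lengthen the queue, which gives the first bound in (4.2). For the second, couple with the empty start. By (3.1), the two systems still differ at time $s+\ell/2$ with probability at most $C(1+w)/\sqrt{1+\ell}$. Apply the first bound from that time on. ∎

Define
$$\pi_0=\kappa,\qquad\pi_k=1+\int_0^\infty\frac{e^{-x}x^{k-1}}{(k-1)!}\,\eta(x)\,dx\quad(k\ge1).$$

**Proposition 10 (The boundary layer).** Assume (B). For fixed $k$, as $\ell\to\infty$ and uniformly in $s$ and $n$,
$$\mathbb P_{s,0}(Q(t)=k)=\pi_k\,p_s(t,0)+o(\ell^{-1/2}),\qquad\mathbb P_{s,0}(\lfloor Y(t)\rfloor=k)=p_s(t,0)+O(1/\ell).$$
If $S$ is not exponential, the sequence $(\pi_k)$ is not constant.

*Proof.* The Brownian statement follows from (3.7). For the queue, return to the proof of Proposition 7, with $g=\mathbf 1_{\{k\}}$ if $k\ge1$ and $g=\mathbf 1_{\{0\}}-1$ if $k=0$. In (3.12), use (4.2) in place of Lemma 5. With (3.10) this gives
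$$|u(0,0)-J(\psi_*)|\le\frac C\ell+C\int_1^\ell\frac{r^{-3/4}}{1+\ell-r}\,dr=o(\ell^{-1/2}).$$
For $k=0$ we have $\tilde g=-1$, so $J(\psi_*)=\mu_\ell(\{0\})-1=\kappa a(\ell)-1$. For $k\ge1$, the function $\tilde g(x)$ is at most $Ce^{-x/4}$ and tends to $e^{-x}x^{k-1}/(k-1)!$. Then (3.13) gives $J(\psi_*)=\pi_ka(\ell)+o(\ell^{-1/2})$.

By Lemma 6, $\pi_k\to1$. The definition of $\eta$ gives the Pollaczek–Khinchine form
$$\sum_{k\ge0}\pi_kz^k=\kappa\,\frac{(1-z)\,\hat G(1-z)}{\hat G(1-z)-z},\qquad0<z<1.$$
If $(\pi_k)$ is constant, it is identically one. Then $\kappa=1$ and $\hat G(1-z)=1/(2-z)$, so $S$ is exponential. ∎

*Proof of Theorem 2(i): the lower bound.* Choose $k$ with $\pi_k\ne1$. For a small $\delta>0$ put
$$m'=\min\{\lceil m/2\rceil,\lfloor\delta\sqrt N\rfloor\},\qquad\varepsilon=m'/\sqrt N.$$
Choose a set $I$ of $m'$ grid times in $[N/2,N]$, at mutual distance at least $N/(4m')$. Let $E$ be the event that some observation in $I$ equals $k$.

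By Lemma 3, $\Sigma=\sum_{t\in I}p_0(t,0)$ lies between $c\varepsilon$ and $C\varepsilon$. For both $Q$ and $\lfloor Y\rfloor$, the probability of seeing $k$ at two times $s<t$ of $I$ is at most $C/\sqrt{N(t-s)}$. For $Q$ this follows from (4.2). For $Y$ it follows from (3.7) and monotonicity in the starting point. These pair probabilities sum to at most $C\varepsilon^2$. Bonferroni's inequalities and Proposition 10 give
$$\mathbb P_Q(E)=\pi_k\Sigma+o(\varepsilon)+O(\varepsilon^2),\qquad\mathbb P_{\lfloor Y\rfloor}(E)=\Sigma+o(\varepsilon)+O(\varepsilon^2),$$
where $o(\varepsilon)/\varepsilon\to0$ as $n\to\infty$, uniformly in $m$.

By Lemma 1 and (2.2), returning to the finite pool changes $\mathbb P_Q(E)$ by at most $C\sqrt{\varepsilon/N}+C/N$. This is $o(\varepsilon)$, because $\varepsilon\ge N^{-1/2}$. For $\delta$ small and $n$ large we conclude that $d_{n,m}\ge c\varepsilon\ge c\min\{1,mn^{-1/3}\}$.

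*Proof of Theorem 2(i): separation.* Suppose that $m/\sqrt N\to\infty$. By discarding observations, we may assume that the grid spacing $h$ satisfies $h\to\infty$ and $h=o(\sqrt N)$. Choose $k,l$ with $\pi_k\ne\pi_l$. Put $\chi=\pi_l\mathbf 1_{\{k\}}-\pi_k\mathbf 1_{\{l\}}$, and consider the statistic
$$\mathcal S(Q)=hn^{-1/3}\sum_{1\le j\le N/h}\chi(Q(jh)).$$
Proposition 10 gives $\mathbb E_{s,0}\chi(Q(t))=o(\ell^{-1/2})$. By (4.2), the conditional mean of $\chi(Q(t))$ given the full state at time $s$ is at most $o(\ell^{-1/2})+C(1+W(s))/\ell$ in absolute value. With (4.1) this yields
$$|\mathbb E[\chi(Q(s))\chi(Q(t))]|\le s^{-1/2}\,o(\ell^{-1/2}),\qquad\mathbb E[\chi(Q(s))^2]\le Cs^{-1/2}.$$
Summing over the grid, $\mathbb E[\mathcal S(Q)^2]\le Ch/\sqrt N+o(1)\to0$.

For the diffusion, let $\mathcal L$ be the occupation density of $\hat Q$ at $0+$ on $[0,T]$. It is almost surely positive. We claim that, for every fixed $k$,
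$$\mathcal L_n:=hn^{-1/3}\sum_{1\le j\le N/h}\mathbf 1_{\{\lfloor Y(jh)\rfloor=k\}}\to\mathcal L\quad\text{in probability}.$$
This is a standard approximation of local time [10], and it can be checked as follows. By equivalence of laws, take $\hat Q=\sqrt v\,|B|$. Its transition density over time $q$ is at most $\hat p(q)=\sqrt{2/(\pi vq)}$, and tends to $\hat p(q)$ as both endpoints tend to zero. The diagonal terms of $\mathbb E\mathcal L_n^2$ contribute $O(hn^{-1/3})$. Hence $\mathbb E\mathcal L_n^2$ and $\mathbb E[\mathcal L_n\mathcal L]$ both converge to
$$2\iint_{0<q<q'<T}\hat p(q)\,\hat p(q'-q)\,dq\,dq'=\mathbb E\mathcal L^2,$$
which proves the claim.

Thus $\mathcal S(\lfloor Y\rfloor)\to(\pi_l-\pi_k)\mathcal L\ne0$, while $\mathcal S(Q)\to0$, both in probability. Together with Lemma 1, this gives $d_{n,m}\to1$. ∎

*Proof of Theorem 2(ii).* By (A), $\gamma>2$. Choose $\theta\in(1/4,1/\gamma)$ and put
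$$x=N^\theta,\qquad m=\lceil N^{3/4-\theta}\rceil,\qquad h=N/m.$$
Then $m=o(n^{1/3})$, $x\le h$ for large $n$, and $x^2/h\sim N^{\theta-1/4}$. In the Poisson model, the following events have probability tending to one.

- At least $N/4$ services are completed by time $N/2$, by (2.1) and the law of large numbers.
- One of the first $N/4$ services lasts more than $x$, because $Nx^{-\gamma}\to\infty$.
- Every two consecutive grid cells contain at least $2h-x/10$ arrivals, by the Poisson tail bound.
- Every block of $i\le3h$ consecutive service times, among the first $2N$, has sum at least $i-x/10$. This uses the bound $\mathbb P(V_i\le i-y)\le e^{-y^2/(2iv)}$ for nonnegative summands.
- There are fewer than $2N$ arrivals by time $N$.

Take two consecutive cells that cover the first $x$ time units of the long service. On the events above, they contain at most $2h-x+x/5+2$ departures. So $Q$ increases by at least $x/2$ across these two cells. For $\lfloor Y\rfloor$, such an increase across some pair of cells has probability at most $Cme^{-cx^2/h}\to0$. Lemma 1 completes the proof. ∎

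## 5 Conclusions

Under (A) and (B), the critical finite-pool queue and its rounded diffusion limit are asymptotically indistinguishable from $o(n^{1/3})$ equally spaced observations. For non-exponential service times the distance has exact order $\min\{1,mn^{-1/3}\}$. Beyond the threshold, the two models are separated by counting the visits to two fixed levels.

Two cases remain open. For exponential service times Theorem 1 holds, but $\pi_k\equiv1$ and our lower bound does not apply. We have not determined the threshold in that case. For service times with a tail of index between two and four, Theorem 2(ii) shows that the threshold is smaller than $n^{1/3}$, and its exact order is still to be found.
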